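# Two Points Suffice: Margin Maximisation and the Tail of the Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

On separable data, a regularised linear classifier maximises the margin in the limit of vanishing regularisation if its loss satisfies the ratio criterion of Rosset, Zhu and Hastie. Buet-Golfouse proved the converse for convex differentiable losses. We give a proof of this converse in a few lines, using one dataset of two points on which the problem splits into two scalar problems. A second short argument on the same dataset removes convexity and differentiability and covers every $L^p$ penalty with $1\le p<\infty$. In particular, it shows that regularly varying latent errors, whose losses are never convex, rule out margin maximisation.

## Introduction

The exponential, logistic and hinge losses select the same separating hyperplane as the ridge penalty vanishes. This was explained in (Rosset et al., 2003) by a criterion on the decay of the loss, whose necessity was left open. The main theorem of (Buet-Golfouse, 2021) is that the criterion is necessary for convex differentiable losses. Its proof runs through five propositions. It expands the solution in the feature vectors, compares the coefficients with the dual variables of the hard-margin problem, distinguishes support from non-support vectors, and finally lets the margins vary.

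Counterexamples for particular losses came earlier. In (Nacson et al., 2019, Appendix H.1 of the arXiv version), the points $(1,0)$ and $(0,2)$ are used to show that gradient flow with a power-law loss misses the maximal margin direction. In (Ji et al., 2020), power-law losses are shown to give poor margins along the regularisation path. We borrow the dataset of Nacson et al. Our observation is that it detects *every* loss violating the criterion. The underlying idea is the classical correspondence between rapid variation of a monotone function and slow variation of its inverse (Bingham et al., 1987, Section 2.4), although we use no result from that theory.

**Contributions** We address three questions.

- *How much is needed to prove the converse?* One scalar first-order condition and one integration are enough (Theorem 2).
- *Do convexity and differentiability matter?* They do not: a single comparison inequality, used twice, replaces them (Theorem 3). We know of no earlier proof in this generality.
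- *What follows for fat tails?* The link with regular variation follows in a few lines, with no assumption that the errors have a density (Sections 3 to 5).

**Setup and definitions** Given features $h(\mathbf x_i)\in\mathbb R^d$ and labels $y_i\in\{-1,1\}$, write $z_i=y_ih(\mathbf x_i)$. A *loss* is a continuous non-increasing function $\ell:\mathbb R\to(0,\infty)$ with $\ell(t)\to0$ as $t\to+\infty$. Losses that reach zero are dealt with in Section 2.4. Fix $1\le p<\infty$. For $\lambda>0$, let $\beta_\lambda$ be a minimiser of

$$
R(\beta)+\lambda\|\beta\|_p^p,\qquad R(\beta)=\frac1n\sum_{i=1}^n\ell(\beta^Tz_i). \tag{1}
$$

Minimisers exist because the objective is continuous and coercive.

The data are *separable* if some $\beta$ has $\min_i\beta^Tz_i>0$, in which case $\inf R=0$. Since $R(\beta_\lambda)\le R(\beta)+\lambda\|\beta\|_p^p$ for every $\beta$, we then have $R(\beta_\lambda)\to0$ as $\lambda\to0$. As $\ell$ is positive and non-increasing, this gives

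$$
\beta_\lambda^Tz_i\to+\infty\quad\text{for every } i. \tag{2}
$$

We call $\ell$ *margin maximising* if, for every separable dataset and every choice of minimisers, each limit point of $\beta_\lambda/\|\beta_\lambda\|_p$ as $\lambda\to0$ maximises $\min_i\beta^Tz_i$ over $\|\beta\|_p=1$. The *ratio criterion* is

$$
\lim_{t\to+\infty}\frac{\ell(ct)}{\ell(t)}=+\infty\qquad\text{for every }c\in(0,1). \tag{3}
$$

## 1. The sufficient condition

We first recall the known direction, with essentially its original proof. It is not used in proving the converse.

**Theorem 1.** *(Rosset et al., 2003) A loss satisfying Eq. (3) is margin maximising.*

*Proof.* Let $\beta_*$ be a unit vector attaining the maximal margin $m_*>0$. Put $r=\|\beta_\lambda\|_p$ and $m_\lambda=\min_i\beta_\lambda^Tz_i/r$. The vectors $\beta_\lambda$ and $r\beta_*$ carry the same penalty, so

$$
\ell(rm_\lambda)\le nR(\beta_\lambda)\le nR(r\beta_*)\le n\,\ell(rm_*).
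$$

Fix $c\in(0,1)$. By Eq. (2), $r\to\infty$, so Eq. (3) gives $\ell(crm_*)>n\,\ell(rm_*)$ for small $\lambda$, and therefore $m_\lambda>cm_*$. Hence $m_\lambda\to m_*$. □

## 2. The necessary condition

### 2.1. A dataset with two points

Let $\mathcal D$ consist of the feature vector $(1,0)$ with label $+1$ and the feature vector $(0,-2)$ with label $-1$, so that $z_1=(1,0)$ and $z_2=(0,2)$. The vector $\beta=(u,v/2)$ has margins $u$ and $v$. With $\mu=2\lambda$, twice the objective in Eq. (1) equals

$$
f_\mu(u)+f_{2^{-p}\mu}(v),\qquad\text{where } f_\mu(t)=\ell(t)+\mu|t|^p .
$$

Thus the margins $u(\mu)$ and $v(\mu)$ of $\beta_\lambda$ minimise $f_\mu$ and $f_{2^{-p}\mu}$ respectively.

If $\min(u,v)=m>0$, then $\|\beta\|_p\ge m\|(1,\tfrac12)\|_p$, with equality only when $u=v$. The unique margin maximiser $\beta_*$ on $\mathcal D$ is therefore the unit vector with two equal positive margins. Consequently, $\beta_\lambda/\|\beta_\lambda\|_p\to\beta_*$ implies

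$$
\frac{v(\mu)}{u(\mu)}\to1\qquad\text{as }\mu\to0. \tag{4}
$$

### 2.2. Convex differentiable losses

The following statement contains the main theorem of (Buet-Golfouse, 2021), namely Proposition 5 there for $p=2$ and Remark 1 there for $p>1$.

**Theorem 2.** *Let $p>1$ and let $\ell$ be a convex differentiable loss. If $\beta_\lambda/\|\beta_\lambda\|_p\to\beta_*$ on $\mathcal D$, then Eq. (3) holds.*

*Proof.* By convexity, $g=-\ell'$ is non-increasing, and it is positive because $\ell$ has no minimum. Given $t>0$, take $\mu=g(t)/(pt^{p-1})$, which tends to $0$ as $t\to\infty$. Then $t$ is a critical point of the strictly convex function $f_\mu$, so $u(\mu)=t$. By Eq. (4), $v=v(\mu)$ satisfies $v/t\to1$. For large $t$, the first-order condition for $v$ thus gives

$$
g(v)=2^{-p}(v/t)^{p-1}g(t)\le\tfrac12\,g(t).
$$

For any fixed $b>1$ we eventually have $v\le bt$, so $g(bt)\le g(t)/2$ for all large $t$.

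Now fix $a>1$ and an integer $m\ge1$. Applying this bound $m$ times with $b=a^{1/m}$ gives $g(at)\le2^{-m}g(t)$ for all large $t$. Integrating from $t$ to $+\infty$ yields

$$
\ell(at)\le a\,2^{-m}\ell(t)\qquad\text{for all large }t.
$$

Since $m$ is arbitrary, $\ell(at)/\ell(t)\to0$. This is Eq. (3) with $c=1/a$. □

### 2.3. General losses

Without convexity, minimisers may be non-unique and may jump as $\lambda$ varies. We therefore follow them along a geometric sequence of penalties. This proof is independent of the previous one.

**Theorem 3.** *Let $p\ge1$ and let $\ell$ be any loss. If $\beta_\lambda/\|\beta_\lambda\|_p\to\beta_*$ on $\mathcal D$ for some choice of minimisers, then Eq. (3) holds.*

*Proof.* Suppose that $s$ minimises $f_\mu$ and $s'$ minimises $f_{\mu'}$, where $\mu>\mu'$. Adding $f_\mu(s)\le f_\mu(s')$ and $f_{\mu'}(s')\le f_{\mu'}(s)$ shows that $|s|\le|s'|$.

Put $q=2^{-p/2}$, $u_k=u(q^k)$ and $P_k=q^k|u_k|^p$. By Eq. (2), $u_k$ and $v(q^k)$ tend to $+\infty$. Since $v(q^k)$ minimises $f_{q^{k+2}}$, we have $0<u_k\le u_{k+1}\le v(q^k)$ for large $k$. Eq. (4) then gives

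$$
u_{k+1}/u_k\to1,\qquad P_{k+1}/P_k\to q<1.
$$

The minimality of $u_k$ says that

$$
\ell(u_k)-\ell(s)\le P_k\big((s/u_k)^p-1\big)\qquad\text{for all }s>0. \tag{5}
$$

First take $s=u_{k+1}$. This gives $0\le\ell(u_k)-\ell(u_{k+1})=o(P_k)=o(P_k-P_{k+1})$. Summing from $k$ onwards and using $\ell(u_k)\to0$, we obtain

$$
\ell(u_k)=o(P_k).
$$

Next fix $c\in(0,1)$ and take $s=cu_{k+1}$ in Eq. (5). Since $\ell(u_k)>0$, this gives

$$
\ell(cu_{k+1})\ge\big(1-c^p+o(1)\big)P_k .
$$

Every large $t$ lies in an interval $[u_k,u_{k+1}]$, with $k\to\infty$ as $t\to\infty$. By monotonicity of $\ell$,

$$
\frac{\ell(ct)}{\ell(t)}\ge\frac{\ell(cu_{k+1})}{\ell(u_k)}\to+\infty. \qquad\square
$$

**Corollary 1.** *For any loss $\ell$ and any $1\le p<\infty$, the following are equivalent:*

1. *$\ell$ satisfies Eq. (3);*
2. *$\ell$ is margin maximising;*
3. *$\beta_\lambda/\|\beta_\lambda\|_p\to\beta_*$ on $\mathcal D$ for some choice of minimisers.*

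*Proof.* Theorem 1 shows that the first statement implies the second. The second implies the third because the unit sphere is compact and the maximiser on $\mathcal D$ is unique. Theorem 3 closes the cycle. □

### 2.4. Discussion

Convergence on an arbitrary single dataset cannot imply Eq. (3). For example, if $d=1$, $z_1=1$ and $z_2=2$, then by Eq. (2) the normalised solution eventually equals the margin maximiser $1$, whatever the loss. The hypothesis in (Buet-Golfouse, 2021) must therefore be read as convergence on all separable datasets. This is how it is used there, since the proof of Proposition 5 lets the margins range over all positive values. Theorems 2 and 3 need the hypothesis only on $\mathcal D$.

Requiring $\ell\to0$ is a normalisation, as adding a constant to $\ell$ does not change the minimisers. The criterion of (Rosset et al., 2003) also covers losses, such as the hinge, that first vanish at some $T\in(0,\infty)$, with the limit taken as $t\uparrow T$. For these, necessity is immediate from continuity: $\ell(ct)\to\ell(cT)>0$, while $\ell(t)\to0$.

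## 3. Functional characterisation of the loss

A positive function $\phi$ is *regularly varying with tail index $\xi\ge0$* if $\phi(at)/\phi(t)\to a^{-\xi}$ as $t\to+\infty$, for every $a>0$. The next statement combines Corollary 1 with the dichotomy in (Buet-Golfouse, 2021, Section 3). The argument for the dichotomy is standard, and we include it for completeness.

**Proposition 1.** *Suppose that $\rho(a)=\lim_{t\to+\infty}\ell(at)/\ell(t)$ exists in $[0,+\infty]$ for every $a>0$. Then $\ell$ fails to be margin maximising if and only if it is regularly varying.*

*Proof.* A regularly varying loss violates Eq. (3), so it is not margin maximising by Corollary 1.

Conversely, if $\ell$ is not margin maximising, then $1\le\rho(c)<\infty$ for some $c\in(0,1)$. Multiplying ratios gives $\rho(c^k)=\rho(c)^k$ for all $k\in\mathbb Z$. Being non-increasing, $\rho$ is therefore finite and positive everywhere, and multiplying ratios again gives $\rho(ab)=\rho(a)\rho(b)$. The function $x\mapsto\log\rho(e^x)$ is additive and non-increasing. It thus equals $-\xi x$ for some $\xi\ge0$, first on the rationals and then, by monotonicity, on $\mathbb R$. □

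## 4. Probabilistic interpretation

Suppose that the label is the sign of $\beta^Th(\mathbf x)+\varepsilon$, where $\varepsilon$ has a continuous distribution function $F$ with $0<F<1$. Write $\overline F=1-F$ and assume symmetry, that is, $\overline F(t)=F(-t)$. For independent errors, the average negative log-likelihood is $R(\beta)$ with the loss $\ell=-\log F$.

**Proposition 2.** *The loss $\ell=-\log F$ is margin maximising if and only if $\overline F(ct)/\overline F(t)\to+\infty$ for every $c\in(0,1)$. It is regularly varying with tail index $\xi$ if and only if $\overline F$ is.*

*Proof.* As $t\to+\infty$, we have $\ell(t)=-\log(1-\overline F(t))\sim\overline F(t)$. This gives the second claim directly, and the first by Corollary 1. □

## 5. Regularly varying latent distributions

We can now derive the non-convergence statement announced in the abstract of (Buet-Golfouse, 2021).

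**Corollary 2.** *If $\overline F$ is regularly varying, then for every $1\le p<\infty$ and every choice of minimisers, $\beta_\lambda/\|\beta_\lambda\|_p$ fails to converge to the margin maximiser on $\mathcal D$.*

*Proof.* By Proposition 2, $\ell(ct)/\ell(t)\to c^{-\xi}<\infty$, so convergence would contradict Theorem 3. □

*Remark 1.* A converse restricted to convex losses cannot give this corollary. If $\ell=-\log F$ is convex, then, being non-increasing and non-constant, it satisfies $\ell(-t)\ge\kappa t$ for some $\kappa>0$ and all large $t$. By symmetry, $\overline F(t)=e^{-\ell(-t)}\le e^{-\kappa t}$, which excludes regular variation.

For example, the Student-$t$ density with $\nu$ degrees of freedom is asymptotic to a multiple of $t^{-\nu-1}$, so $\overline F$ has tail index $\nu$. Corollary 2 thus applies to every Student-$t$ loss, including the Cauchy case $\nu=1$. In contrast, the logistic and Gaussian tails are asymptotic to $e^{-t}$ and $e^{-t^2/2}/(t\sqrt{2\pi})$ respectively, so their losses are margin maximising by Proposition 2.

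## 6. Conclusion

On two orthogonal points of different lengths, margin maximisation says that dividing the penalty by a fixed constant changes a scalar minimiser by a factor tending to one. This alone forces the ratio criterion. The resulting proof of the converse needs no duality, no analysis of support vectors and no family of datasets. It also shows that margin maximisation depends only on the tail of the loss, and not on its convexity, its smoothness or the exponent of the penalty.
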